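# Lower bounds for nuclear norm regularization with polyhedral and small conic subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a nuclear norm regularized problem on $d\times d$ matrices can be solved through a short sequence of problems with polyhedral regularizers. In each iteration, a method may exactly minimize the smooth loss plus any convex model described, with auxiliary variables, by $N$ linear matrix inequalities of order at most $r$. It learns about the loss only through these subproblems. Let $w=(r+\log(Nd))\log(Nd)$, and let $\kappa$ be the condition number of the loss. We prove that halving the initial optimality gap takes $\Omega(\min\{\sqrt{d/w},\sqrt\kappa/w\})$ iterations in the worst case. This holds for deterministic methods on strongly convex quadratic losses, and for randomized methods on strongly convex losses with Lipschitz gradients. For deterministic methods and sufficiently large $\kappa$ and $d$, we also prove a geometric lower bound on the error. The same results hold for semidefinite constraints. For second-order cone subproblems of polynomial size and polynomially bounded $\kappa$, accelerated gradient and interior-point methods attain the first bound up to logarithmic factors.

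**Mathematics Subject Classification (2020).** 90C22, 90C25, 90C60, 49M15, 52A27

**Keywords:** Nuclear norm, Polyhedral regularization, Newton methods, Extended formulations, Oracle complexity

## 1. Introduction

This paper concerns the composite problem
$$\min_{X\in\mathbb X}\quad \varphi(X):=f(X)+g(X),\tag{1.1}$$
where $\mathbb X=\mathbb R^{d\times d}$, the loss $f$ is smooth and strongly convex, and $g$ is either the nuclear norm or the indicator function of the positive semidefinite cone. Low-rank regression and semidefinite least squares lead to such problems.

For polyhedral $g$, Nghia, Vo and Vu [16] obtain local quadratic convergence to tilt-stable minimizers by minimizing a quadratic model over the *effective subspace* $\operatorname{par}\partial g^*(z)$. In [17] they globalize the method by minimizing over the face $\partial g^*(z)$ itself. The conclusion of [16] names three non-polyhedral targets for this approach: overlapping group sparsity, isotropic total variation, and the nuclear norm. The first two are sums of Euclidean norms. By Ben-Tal and Nemirovski [5], they are within a factor $1+\varepsilon$ of polyhedral functions whose extended formulations grow only like $\log(1/\varepsilon)$. In this sense one polyhedral subproblem suffices for them.

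Semidefinite constraints are different. They have no exact second-order cone representation in order three or more [8]. Good approximations by polyhedra [6, 9] or by small semidefinite blocks [19] need superpolynomial size. These results, however, concern a *single* approximation, and an algorithm can change its approximation at every step. Interior-point methods reach any accuracy using only ellipsoids [15]. Other methods solve a linear or second-order cone program in a changing basis [2], or a small nuclear norm problem on a changing subspace [11]. It is natural to hope that a few such subproblems suffice, since each is much richer than a Newton system.

The iteration lower bounds known to us do not address this question. They treat local oracles [3, 13], ball and proximal oracles in a fixed norm [1, 7, 22], or specified interior-point schemes [20].

**Our contribution.** We prove lower bounds for every method of the following form.

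> **Algorithm 1: Method with $(N,r)$-subproblems**
>
> For $j=1,\dots,k$:
> 1. Using $g$ and all earlier answers, choose a convex function $h_j$ whose epigraph is described by $N$ linear matrix inequalities of order at most $r$, with any number of equations and auxiliary variables.
> 2. Receive $X_j=\arg\min(f+h_j)$, together with $f(X_j)$ and $\nabla f(X_j)$.
>
> Return any point $\widehat X$.

Step 1 may use unlimited computation, including singular value decompositions and proximal mappings of $g$. The model $h_j$ need not approximate $g$. Put
$$w:=(r+\log(Nd))\log(Nd),$$
and let $c,C>0$ be absolute constants.

- **Quadratic losses.** If $1\le k\le c\min\{\sqrt{d/w},\sqrt\kappa/w\}$, every deterministic method leaves at least three quarters of the initial gap on some quadratic loss of condition number at most $\kappa$ (Theorem 4.3).
- **High accuracy.** If $\kappa\ge Cw^2$ and $d\ge Ck(k+\kappa^{3/2})$, every deterministic method has relative distance at least $\kappa^{-1/2}\exp(-Cwk/\sqrt\kappa)$ from the solution on some such loss (Theorem 4.4).
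- **Randomized methods.** The first bound also holds for randomized methods when the loss is only required to be strongly convex with a Lipschitz gradient. Step 2 may then reveal all local information about $f$ (Theorem 4.5).

When $r=2$ and $N$ is polynomial in $d$, we have $w=O(\log^2d)$. For polynomially bounded $\kappa$, an exact solver for polyhedral and second-order cone regularization therefore saves at most logarithmic factors in the number of iterations needed to halve the gap. These are bounds on oracle calls, not on running time.

The main step is Theorem 3.1: a convex set with a small extended formulation is nearly symmetric in most directions given by centered rank-one matrices. We then build a chain in which passing each link requires distinguishing a positive rank-one matrix from a negative one. The semidefinite cone makes this distinction at all links simultaneously, whereas a small model is stopped at each link with constant probability.

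## 2. Preliminaries

We equip $\mathbb X$ with the trace inner product and the Frobenius norm $\|\cdot\|$. The orthogonal projection onto a subspace $E$ is $P_E$, the indicator function of a set $K$ is $\delta_K$, and $y_+=\max\{y,0\}$. Throughout, $2\le r\le d$ and $N\ge1$. Constants hidden in $O(\cdot)$ are absolute.

### 2.1 Tools from Convex Analysis

Let $\operatorname{neg}(X)$ be the sum of the absolute values of the negative eigenvalues of $(X+X^T)/2$. Put $G(X):=\|X\|_*-\operatorname{tr}X$ if $g$ is the nuclear norm, and $G:=g$ if $g=\delta_{\mathbb S^d_+}$. Since $\|X\|_*\ge\|(X+X^T)/2\|_*=\operatorname{tr}X+2\operatorname{neg}(X)$, in both cases
$$G\ge\operatorname{neg}\ \text{ on }\mathbb X,\qquad G=0\ \text{ on }\mathbb S^d_+.\tag{2.1}$$

**Definition 2.1 (Lifts).** A set has an *$(N,r)$-lift* if it is a linear image of a set defined by affine equations and at most $N$ linear matrix inequalities of order at most $r$. The class $\mathcal H(N,r)$ consists of the proper l.s.c. convex functions on $\mathbb X$ whose epigraphs have such a lift.

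A linear inequality has order one, and $y^2\le t$ is a matrix inequality of order two. Hence convex quadratics on $\mathbb X$ belong to $\mathcal H(d^2,2)$. When functions are added, their numbers of inequalities add.

The next lemma is a form of the factorization theorem of Yannakakis [23] and Gouveia, Parrilo and Thomas [10].

**Lemma 2.2 (Factorization).** *Let $K\ne\emptyset$ have an $(N,r)$-lift. There are positive semidefinite matrices $A_0(y),\dots,A_N(y)$ of order at most $r$, defined for $y\in K$ and with $A_0=1$, such that every affine function $\ell\ge0$ on $K$ can be written as*
$$\ell(y)=\sum_{i=0}^N\langle A_i(y),B_i\rangle\quad(y\in K),\qquad B_i\succeq0.$$

*Proof.* Write $K=\pi(R)$, where $R$ is defined by affine equations and inequalities $M_i(z)\succeq0$. Fix $z_0\in\operatorname{ri}R$. For $z\in R$, the point $z_0-\varepsilon(z-z_0)$ lies in $R$ for small $\varepsilon>0$, so $\operatorname{Ker}M_i(z_0)\subset\operatorname{Ker}M_i(z)$. Let $\widetilde M_i$ be the compression of $M_i$ to the range of $M_i(z_0)$. The inequalities $\widetilde M_i\succeq0$ describe $R$ within $\operatorname{aff}R$ and are strict at $z_0$. Conic duality gives
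$$\ell(\pi z)=\inf_K\ell+\sum_{i=1}^N\langle\widetilde M_i(z),B_i\rangle\quad(z\in\operatorname{aff}R),\qquad B_i\succeq 0.$$
It remains to choose one preimage $z$ for each $y\in K$. ∎

### 2.2 Tools from Probability

Let $J\subset\{1,\dots,d\}$ have $m\ge2$ elements. Let $\mathbb S_0(J)$ be the space of symmetric matrices with zero diagonal that are supported on $J\times J$. For $a\in\{\pm1\}^J$, define
$$P(a):=(aa^T-I_J)/m\in\mathbb S_0(J).$$
Then $P(a)\succeq-I_J/m$ and $\|P(a)\|^2=1-1/m$. For uniformly random $a$ and $Y\in\mathbb S_0(J)$,
$$\mathbb EP(a)=0,\qquad \mathbb E\langle P(a),Y\rangle^2=\sigma^2\|Y\|^2,\qquad\sigma:=\sqrt2/m.\tag{2.2}$$
We also use Bonami's inequality [18, Theorem 9.21]: a polynomial $S$ of degree at most two in independent uniform signs satisfies
$$\|S\|_{L^j}\le(j-1)\|S\|_{L^2}\quad\text{for all real }j\ge2.\tag{2.3}$$

### 2.3 The oracle model

Let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient, and let $\mathcal Q_\kappa$ be its subclass of quadratics. A *method* is an instance of Algorithm 1 with $h_j\in\mathcal H(N,r)$. It knows $g$ and $\kappa$, and it sees $f$ only through Step 2. A randomized method is a random choice of a deterministic one. We write $\bar X$ for the solution of (1.1) and $\varphi^*$ for its value.

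**Remark 2.3 (Methods covered).** The choice $h=\delta_{\{X\}}$ evaluates the gradient at $X$. For quadratic $f$, a Newton step on any affine subspace, with any positive semidefinite curvature term, is one call. This includes the step of [16]. The step of [17] is one call whenever its face is a semidefinite cone of order at most $r$. Cutting-plane models with at most $N$ pieces are allowed. For $N\ge d^2$, so is the scaled diagonally dominant cone in any basis [2].

**Normalization.** Since $g$ is positively homogeneous, the substitution $f\mapsto(\mu/\lambda^2)f(\lambda\,\cdot/\mu)$ turns a problem with regularizer $\lambda g$ and a $\mu$-strongly convex loss into one with regularizer $g$ and a $1$-strongly convex loss. It preserves condition numbers, relative errors and the class $\mathcal H(N,r)$. A known linear term can also be moved between $f$ and $g$. It therefore suffices to construct hard instances
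$$\varphi=f+\lambda G$$
with $\lambda,\mu>0$ fixed in advance, where $f$ is $\mu$-strongly convex and $\nabla f$ is $\kappa\mu$-Lipschitz.

## 3. Near symmetry of sets with small lifts

Put $N':=N+4d^2$ and $\pi_0:=36^{-2}$, and define
$$\ell_1:=2+\ln(d(N'r+1)),\qquad \ell_2:=3r+8+\ln(N'+1),\qquad \beta:=2000\,\ell_1\ell_2.$$
Thus $\beta=O(w)$. In this section, $E$ is a subspace of $\mathbb S_0(J)$, the sign vectors $a,b$ are independent and uniform, and
$$p:=P_EP(a),\qquad q:=P_EP(b),\qquad u:=p-\beta q.$$

**Theorem 3.1 (Near symmetry).** *Let $K\subset\mathbb X\times\mathbb R$ be nonempty and have an $(N',r)$-lift. Suppose that the event*
$$\mathcal A:=\{\langle u,X\rangle\le s\ \text{ for all }(X,s)\in K\}$$
*has probability at least $1-\pi_0$. Then, with probability at least $1-\pi_0/2$,*
$$2|\langle p,X\rangle|\le s\quad\text{for all }(X,s)\in K.\tag{3.1}$$

*Proof.* Let $\hat\sigma:=\sigma\sqrt{1+\beta^2}$ and $\zeta:=(1,u/\hat\sigma)\in\mathbb R\times E$. By (2.2), $\mathbb E[\zeta\otimes\zeta]$ is the identity. Also $\|\zeta\|^2\le1+m^2\le2m^2$. For $(X,s)\in K$, consider the random slack
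$$S:=s-\langle u,X\rangle=\langle\zeta,y\rangle,\qquad y:=(s,-\hat\sigma P_EX).$$

*Step 1: the slack is controlled by $s$.* Hölder's inequality and (2.3) give
$$\|S\|_{L^1}\ge\|S\|_{L^2}^3/\|S\|_{L^4}^2\ge\|y\|/9.$$
Since $S\ge0$ on $\mathcal A$, its negative part has mean at most $\sqrt{\pi_0}\|y\|=\|y\|/36$. Hence $s=\mathbb ES\ge\|y\|/18$, and so
$$\mathbb E|S|\le18s,\qquad\max|S|\le26ms.\tag{3.2}$$

*Step 2: factorization.* By Lemma 2.2,
$$\mathbf 1_{\mathcal A}S=\sum_{i=0}^{N'}\langle A_i,B_i\rangle.$$
Here $A_i\succeq0$ depends only on $(X,s)$, while $B_i\succeq0$ depends only on $(a,b)$ and vanishes outside $\mathcal A$.

Let $B=\bigoplus_iB_i$. Following Kiefer and Wolfowitz [12], choose a probability measure $\nu$ on $\mathcal A$ that maximizes $\log\det\mathbb E_\nu B$, with the determinant taken on the span of the ranges of all values of $B$. Differentiating toward a point mass gives $\operatorname{tr}((\mathbb E_\nu B)^{-1}B)\le N'r+1$ on $\mathcal A$. The deterministic matrices $\bar B_i:=\mathbb EB_i+m^{-1}\mathbb E_\nu B_i$ therefore satisfy, by (3.2),
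$$B_i\preceq e^{\ell_1}\bar B_i,\qquad \mathbb EB_i\preceq\bar B_i,\qquad\sum_i\langle A_i,\bar B_i\rangle\le44s.\tag{3.3}$$

*Step 3: recovering $X$ from the slack.* Let $\Gamma:=\mathbb E[\mathbf 1_{\mathcal A}\,\zeta\otimes\zeta]$. The Cauchy–Schwarz inequality and (2.3) yield $\Gamma\succeq(1-9\sqrt{\pi_0})I=\frac34I$. Moreover, $y=\Gamma^{-1}\mathbb E[\mathbf 1_{\mathcal A}S\zeta]$. For every fixed $H\in E$, it follows that
$$-\hat\sigma\langle H,X\rangle=\sum_i\langle A_i,D_i(H)\rangle,\qquad D_i(H):=\mathbb E\big[\langle\Gamma^{-1}(0,H),\zeta\rangle B_i\big].\tag{3.4}$$
The linear maps $D_i$ are deterministic and do not depend on $(X,s)$. Each $D_i(H)$ vanishes on $\operatorname{Ker}\bar B_i$.

*Step 4: bounding $D_i(p)$.* Fix $z$ with $z^T\bar B_iz=1$ and put $\phi:=z^TB_iz$. By (3.3), $0\le\phi\le e^{\ell_1}$ and $\mathbb E\phi\le1$. Thus $\phi$ has norm at most $e$ in $L^{\ell_1/(\ell_1-1)}$. Hölder's inequality and (2.3) give $\|\mathbb E[\phi\zeta]\|\le e\ell_1$. Consequently,
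$$z^TD_i(H)z=\langle H,Y\rangle\quad\text{for some }Y\in E\text{ with }\|Y\|\le\tfrac43e\ell_1.$$
By (2.2), (2.3) and Markov's inequality for the moment of order $\ell_2$, we have $|\langle p,Y\rangle|\le e\ell_2\sigma\|Y\|$ outside an event of probability at most $e^{-\ell_2}$.

The unit sphere of the range of $\bar B_i$, in the norm defined by $\bar B_i$, has a $\frac14$-net with at most $9^r$ points. The norm of a quadratic form is at most twice its largest absolute value on this net. Hence, outside an event of probability at most $(N'+1)9^re^{-\ell_2}\le e^{-8}<\pi_0/2$,
$$\pm D_i(p)\preceq20\,\ell_1\ell_2\,\sigma\bar B_i\quad\text{for all }i.$$
Combining this with (3.3) and (3.4) gives $|\langle p,X\rangle|\le880\,\ell_1\ell_2\,s/\beta\le s/2$ on $K$. ∎

**Example 3.2 (Large blocks break the symmetry).** Let $m=d\ge3\beta$ and $E=\mathbb S_0(J)$. The set
$$K=\Big\{(X,s)\in E\times\mathbb R:\ -\tfrac{s}{4\beta}I\preceq X\preceq\tfrac{3s}4I\Big\}$$
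satisfies $\langle u,X\rangle\le s$ for all $a,b$. It contains $(\frac34P(a),1)$, so (3.1) fails for every $a$.

**Remark 3.3 (Comparison with [9, 19]).** Applying hypercontractivity to the factors of a slack matrix is due to Fawzi [9]. Song and Parrilo [19] extended that argument to small semidefinite blocks. For use against algorithms, Theorem 3.1 allows an arbitrary subspace $E$, assumes only that most of the inequalities are valid, and has no additive error.

The next corollary applies the theorem to exact minimizers.

**Corollary 3.4 (Response of a small model).** *Let*
$$\Lambda(X,s)=h(X)+\tfrac\mu2\|X\|^2+\Phi(X,s),$$
*where $h\in\mathcal H(N,r)$, $\mu>0$, and $\Phi$ is finite, convex and nonincreasing in $s$. Suppose that $\operatorname{epi}\Lambda$ has an $(N',r)$-lift and that $\Lambda$ has a minimizer $(X^0,s^0)$. Let $X(u)$ minimize $X\mapsto\Lambda(X,\langle u,X\rangle)$. Then, with probability at least $\pi_0/2$,*
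$$X(u)=X^0\qquad\text{or}\qquad|\langle p,X(u)\rangle|\le-\beta\langle q,X(u)\rangle.\tag{3.5}$$

*Proof.* Let $V(u)$ be the optimal value, and let $\tau$ be the smallest number with $\mathbb P(V(u)\le\tau)\ge\pi_0$. Then $\mathbb P(V(u)\ge\tau)\ge1-\pi_0$. By strong convexity in $X$, all minimizers of $\Lambda$ have first component $X^0$. Thus, if $\tau=\min\Lambda$, the first alternative holds whenever $V(u)\le\tau$.

Suppose that $\tau>\min\Lambda$, and let $K:=\{\Lambda\le\tau\}$. We claim that $V(u)\ge\tau$ implies $\langle u,X\rangle\le s$ on $K$. Otherwise, moving a violating point slightly toward $(X^0,s^0)$ gives $(X',s')$ with $s'<\langle u,X'\rangle$ and $\Lambda(X',s')<\tau$. Monotonicity in $s$ then gives $V(u)<\tau$, a contradiction.

Theorem 3.1 now applies. With probability at least $\pi_0/2$, both (3.1) and $V(u)\le\tau$ hold. In that case $(X(u),\langle u,X(u)\rangle)\in K$, so
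$$2|\langle p,X(u)\rangle|\le\langle p,X(u)\rangle-\beta\langle q,X(u)\rangle.$$
This implies the second alternative. ∎

## 4. Lower bounds on the number of subproblems

Our losses are chains, in the tradition of [13, 14]. Given symmetric matrices $p_t,q_t$ of norm at most one and numbers $\theta_t\in[-\beta,\beta]$ for $t=1,\dots,T$, put
$$u_t:=p_t-\beta q_t,\qquad v_t:=p_t+\theta_tq_t,$$
$$\rho_1(X):=1-\langle u_1,X\rangle,\qquad\rho_t(X):=\langle v_{t-1}-u_t,X\rangle\quad(t\ge2).$$
Fix any $\lambda\ge5\beta$. Set $\omega:=1/(16T)$, $\delta:=1/(32T)$, $\psi_0:=0$, and
$$\psi_j:=\frac\omega2(\rho_1)_+^2+\frac12\sum_{t=2}^j(\rho_t-\delta)_+^2\qquad(1\le j\le T).$$

**Lemma 4.1 (Cost of a broken chain).** *Suppose that $Z:=\sum_{t\le j}(v_t-u_t)\succeq-\eta I$ with $0<\eta\le1$. If $\langle v_j,X\rangle\le\delta$, then*
$$\psi_j(X)+\omega\eta\operatorname{tr}X+\lambda G(X)\ge7\omega/16.$$

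*Proof.* We have $\frac12y_+^2\ge\gamma y-\frac12\gamma^2$ for $\gamma\ge0$. Use $\gamma=1$ for the first term of $\psi_j$ and $\gamma=\omega$ for the others. Since $\sum_{t\le j}\rho_t(X)=1-\langle v_j,X\rangle+\langle Z,X\rangle$, we obtain
$$\psi_j(X)\ge\omega\big(\tfrac12-T\delta-\tfrac12T\omega\big)+\omega\langle Z,X\rangle=\tfrac7{16}\omega+\omega\langle Z,X\rangle.$$
Also $0\preceq Z+\eta I\preceq3\beta TI$. By (2.1),
$$\omega\langle Z+\eta I,X\rangle\ge-3\beta T\omega\operatorname{neg}(X)\ge-\lambda G(X).\qquad∎$$

In Theorems 4.3 and 4.5 we will verify that
$$\varphi(0)=\omega/2,\qquad\varphi^*\le\omega/4,\qquad\varphi(\widehat X)\ge7\omega/16.\tag{4.1}$$
These relations imply
$$\varphi(\widehat X)-\varphi^*\ge\tfrac34\big(\varphi(0)-\varphi^*\big)>0.\tag{4.2}$$

### 4.1 Deterministic methods and quadratic losses

**Proposition 4.2 (Resisting oracle).** *Fix index sets $J_1,\dots,J_T$ of size $m\ge T\ge2$, numbers $\omega_t,\mu\in(0,1]$, a matrix $H\in\mathbb X$, and a deterministic method making $T-1$ calls. There is a chain such that, on the loss*
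$$f(X)=\frac12\sum_{t=1}^T\omega_t\rho_t(X)^2+\frac\mu2\|X\|^2+\langle H,X\rangle,\tag{4.3}$$
*the output satisfies $\langle v_T,\widehat X\rangle=0$. For an absolute constant $C_1$, the chain also has these properties.*

**(i)** *$p_t=P(a_t)-\xi_t$ and $q_t=P(b_t)-\xi_t'$ lie in $\mathbb S_0(J_t)$, where $a_t,b_t\in\{\pm1\}^{J_t}$, $\xi_t\perp p_t,q_t$, and $\|\xi_t\|,\|\xi_t'\|\le C_1\sqrt T/m$.*

**(ii)** *The spaces $\operatorname{span}\{p_t,q_t\}$ are mutually orthogonal, and $\mu I\preceq\nabla^2f\preceq17\beta^2I$.*

**(iii)** *Both $\langle u_t,p_t\rangle$ and $\langle v_t,p_t\rangle$ equal $1+O(\beta/m)$.*

**(iv)** *$\|\sum_t\xi_t\|\le3C_1T/m$ and $\|\sum_t(\beta+\theta_t)\xi_t'\|\le6C_1\beta T/m$.*

*Proof.* Treat the output as a last query $h_T=\delta_{\{\widehat X\}}$. Let $f_t$ be (4.3) with only the first $t$ residuals. We choose link $t$ after seeing $h_t$, and answer that query according to $f_t$.

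Let $X^0:=\arg\min(f_{t-1}+h_t)$. Let $E$ consist of the matrices in $\mathbb S_0(J_t)$ that are orthogonal to $X^0$ and to all $X_j,p_j,q_j$ with $j<t$. Its codimension is at most $3T$. Draw $p,q,u$ as in Section 3. The new residual is $\rho(X)=\ell(X)-\langle u,X\rangle$, where the affine function $\ell$ is already fixed. Let $X(u)$ minimize $f_{t-1}+h_t+\frac{\omega_t}2\rho^2$. We claim that, with probability at least $\pi_0/2$,
$$|\langle p,X(u)\rangle|\le\beta|\langle q,X(u)\rangle|.\tag{4.4}$$

Suppose first that $\ell(X^0)\ge0$. The minimizer of $f_{t-1}+h_t+\frac{\omega_t}2\rho_+^2$ has $\rho\ge0$. Indeed, otherwise the last term would vanish near it, so it would equal $X^0$, where $\rho=\ell(X^0)\ge0$. This minimizer is therefore $X(u)$. Apply Corollary 3.4 to
$$\Lambda(X,s)=(f_{t-1}+h_t)(X)+\tfrac{\omega_t}2(\ell(X)-s)_+^2,$$
whose epigraph needs at most $N+d^2+2$ inequalities. Both alternatives in (3.5) imply (4.4), because $X^0\perp E$. If $\ell(X^0)<0$, apply the same argument to the residual $-\rho$ in the variable $-X$. This proves the claim.

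Write $\xi=P(a)-p$ and $\xi'=P(b)-q$, and put
$$\Xi_{t-1}:=\sum_{j<t}\xi_j,\qquad\Xi'_{t-1}:=\sum_{j<t}\frac{\beta+\theta_j}{2\beta}\,\xi_j'.$$
By (2.2) and Markov's inequality, each of the five bounds
$$\|\xi\|,\ \|\xi'\|\le\frac{C_1\sqrt T}m,\qquad|\langle p,q\rangle|\le\frac{C_1}m,$$
$$|\langle\xi,\Xi_{t-1}\rangle|\le\frac{C_1}m\|\Xi_{t-1}\|,\qquad|\langle\xi',\Xi'_{t-1}\rangle|\le\frac{C_1}m\|\Xi'_{t-1}\|$$
fails with probability at most $6/C_1^2$. Take $C_1^2>60/\pi_0$. Then some pair $(a,b)$ satisfies these bounds and (4.4). Use it as link $t$, and set $X_t:=X(u_t)$. By (4.4), we can choose $\theta_t\in[-\beta,\beta]$ with $\langle v_t,X_t\rangle=0$.

All later $u_j,v_j$ are orthogonal to $X_t$, so $\rho_j(X_t)=0$ for $j>t$. Thus $f\ge f_t$, with equal values and gradients at $X_t$. Every answer is therefore correct for the final loss $f$, and $X_T=\widehat X$ gives $\langle v_T,\widehat X\rangle=0$.

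Property (i) and the orthogonality in (ii) hold by construction. Since $\|u_t\|,\|v_t\|\le2\beta$, orthogonality bounds the Hessian by $(16\beta^2+\mu)I$. Property (iii) follows from $\|p_t\|^2=1-1/m-\|\xi_t\|^2$ and $T\le m$. Finally,
$$\|\Xi_t\|^2\le\|\Xi_{t-1}\|^2+\frac{2C_1}m\|\Xi_{t-1}\|+\frac{C_1^2T}{m^2}.$$
Hence $x:=\max_t\|\Xi_t\|$ satisfies $x^2\le2(C_1T/m)x+(C_1T/m)^2$, which gives $x\le3C_1T/m$. The same argument applies to $\Xi'_t$ and proves (iv). ∎

**Theorem 4.3 (Halving the gap).** *There is an absolute constant $c>0$ with the following property. If*
$$1\le k\le c\min\{\sqrt{d/w},\ \sqrt\kappa/w\},\tag{4.5}$$
*then for every deterministic method making $k$ calls there is $f\in\mathcal Q_\kappa$ for which (4.2) holds.*

*Proof.* Let $T=k+1$ and $\varepsilon:=\beta T^2/d=O(c^2)$. Put
$$\eta:=(2+6C_1)\beta T/d,\qquad\mu:=\omega/(12T).$$
Apply Proposition 4.2 with all $J_t=\{1,\dots,d\}$, $\omega_1=\omega$, $\omega_t=1$ for $t\ge2$, and $H=\omega\eta I$. For small $c$, we have $\eta\le1$ and $17\beta^2/\mu\le\kappa$. Clearly $\varphi(0)=\omega/2$.

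By (i) and (iv),
$$\sum_t(v_t-u_t)=\sum_t(\beta+\theta_t)\big(P(b_t)-\xi'_t\big)\succeq-\eta I.$$
The residual terms of $f$ dominate $\psi_T$. Lemma 4.1 therefore gives $\varphi(\widehat X)\ge7\omega/16$.

Now let
$$X^\sharp:=\sum_tp_t+\frac{(1+3C_1)T}d\,I.$$
By (i) and (iv), $X^\sharp\succeq0$, so $G(X^\sharp)=0$. Moreover, $\operatorname{tr}X^\sharp=O(T)$ and $\|X^\sharp\|^2\le T+O(T^2/d)\le3T$. All $u_t,v_t$ have trace zero, so (ii) and (iii) give $\rho_t(X^\sharp)=O(\beta/d)$. Consequently,
$$\varphi^*\le\varphi(X^\sharp)\le\omega\big(O(\varepsilon^2)+\tfrac18+O(\varepsilon)\big)\le\omega/4$$
for small $c$. This verifies (4.1). ∎

Placing the links in disjoint blocks gives a bound at high accuracy.

**Theorem 4.4 (Geometric lower bound on the error).** *There is an absolute constant $C$ with the following property. If $k\ge1$, $\kappa\ge Cw^2$ and $d\ge Ck(k+\kappa^{3/2})$, then for every deterministic method making $k$ calls there is $f\in\mathcal Q_\kappa$ with*
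$$\|\widehat X-\bar X\|\ge\kappa^{-1/2}\exp\big(-Cwk/\sqrt\kappa\big)\,\|\bar X\|>0.$$

*Proof.* Put $T=k+1$, $m=\lfloor d/T\rfloor$, $\alpha=5\beta/\sqrt\kappa$ and $\mu=\alpha^2$. For large $C$, we have $\alpha\le1/10$ and $m\ge T$, and $\beta^2/(m\alpha^3)$ is smaller than any prescribed absolute constant. Apply Proposition 4.2 with disjoint sets $J_t$, all $\omega_t=1$, and $H=0$. The condition number is at most $17\beta^2/\mu\le\kappa$.

Let $X^*$ minimize $f$ over $\mathbb S^d_+$, and let $S=\nabla f(X^*)$. Then $S\succeq0$ and $\langle S,X^*\rangle=0$. Since $f\ge0$ and $f(X^*)\le f(0)=\frac12$, we have $\|S\|^2\le34\beta^2f(X^*)\le17\beta^2$. Hence
$$f(X)\ge f(X^*)+\langle S,X\rangle\ge f(X^*)-5\beta\operatorname{neg}(X).$$
By (2.1), $\bar X=X^*$. This matrix is block diagonal, because deleting the entries outside the blocks $J_t\times J_t$ preserves feasibility and the residuals and cannot increase the norm.

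The blocks of $\bar X$ are thus determined by the recursion $V_{T+1}=0$,
$$V_t(y):=\min_{Y\succeq0}\ \tfrac12(y-\langle u_t,Y\rangle)^2+\tfrac\mu2\|Y\|^2+V_{t+1}(\langle v_t,Y\rangle),\tag{4.6}$$
where $Y$ is supported on $J_t\times J_t$. Each $V_t$ is nonnegative, convex and positively homogeneous of degree two. Write $V_t(y)=\gamma_ty^2/2$ for $y\ge0$.

We show by backward induction that $\gamma_t\le2\alpha$. Test (4.6) at $y=1$ with $Y=(1-\alpha)a_ta_t^T/m$. By (i) and (iii), both $\langle u_t,Y\rangle$ and $\langle v_t,Y\rangle$ are within $\alpha/10$ of $1-\alpha$. Therefore
$$\gamma_t\le(1.1\alpha)^2+\alpha^2+2\alpha(1-0.9\alpha)^2\le2\alpha.$$

Let $Y_t$ solve (4.6) at $y=1$. The objective with $Y=Y_t$ fixed majorizes $V_t$ and touches it at $y=1$. Comparing derivatives gives $1-\langle u_t,Y_t\rangle=\gamma_t\le2\alpha$. Also $\|Y_t\|^2\le\gamma_t/\mu\le2/\alpha$. Since $Y_t\succeq0$, property (i) yields
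$$\langle v_t-u_t,Y_t\rangle\ge-2\beta\,\|I_{J_t}/m+\xi'_t\|\,\|Y_t\|\ge-2\beta(1+C_1)\sqrt{2/(m\alpha)}\ge-\alpha.$$
Thus $\langle v_t,Y_t\rangle\ge1-3\alpha$. By homogeneity, $\langle v_T,\bar X\rangle\ge(1-3\alpha)^T\ge e^{-4\alpha T}$.

Finally, $\langle v_T,\widehat X\rangle=0$, $\|v_T\|\le2\beta$, and $\|\bar X\|^2\le\gamma_1/\mu\le2/\alpha$. Using $\alpha\le1/10$, we obtain
$$\frac{\|\widehat X-\bar X\|}{\|\bar X\|}\ge\frac{\sqrt\alpha}{2\sqrt2\,\beta}\,e^{-4\alpha T}\ge\kappa^{-1/2}e^{-20\beta k/\sqrt\kappa}.\qquad∎$$

### 4.2 Randomized methods and smooth losses

We now draw the whole chain in advance. The tolerance $\delta$ in $\psi_j$ hides later links, as in the constructions of Woodworth and Srebro [22].

**Theorem 4.5 (Randomized methods).** *There is an absolute constant $c>0$ such that, under (4.5), for every randomized method making $k$ calls there is $f\in\mathcal F_\kappa$ for which (4.2) holds with probability at least $3/4$. This remains true if each call also reveals the germ of $f$ at its answer.*

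*Proof.* Let $T=30(k+1)/\pi_0$, $\varepsilon=\beta T^2/d=O(c^2)$, $\eta=2\beta T/d$ and $\mu=\omega/(12T)$. Choose independent uniform $a_t,b_t\in\{\pm1\}^d$, and set $p_t=P(a_t)$, $q_t=P(b_t)$ and $\theta_t=\beta$.

*Step 1: the loss.* Put $M=18\beta^2$, $W=4MT$, $R=6\sqrt T$ and $\phi(X)=M(\|X\|^2-4T)$. Define the smoothed maximum
$$\chi(x,y):=\min_z\big\{\max\{x,y-z\}+z^2/(2W)\big\}.$$
It is convex, nondecreasing in both arguments, and at least $x$. It equals $x$ for $y\le x$, equals $x+(y-x)^2/(2W)$ for $x\le y\le x+W$, and equals $y-W/2$ for $y\ge x+W$. Let
$$f_t(X):=\chi(\psi_t(X),\phi(X))+\tfrac\mu2\|X\|^2+\omega\eta\operatorname{tr}X,\qquad f:=f_T.$$

Let $\mathcal E_1$ be the event that the Gram matrix of all $p_t,q_t$ has operator norm at most two. By (2.2), its off-diagonal part has expected squared Frobenius norm at most $8T^2/d^2$. Hence $\mathcal E_1$ fails with probability $O(\varepsilon^2)$.

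On $\mathcal E_1$, the linear part of $X\mapsto(\rho_t(X))_t$ has norm at most $3\beta$. Thus $\nabla\psi_t$ is $(M/2)$-Lipschitz, and
$$\psi_t(X)\le\tfrac M2(1+\|X\|^2),\qquad\|\nabla\psi_t(X)\|\le\tfrac M2(1+\|X\|).$$
If $\|X\|\ge R$, then $\phi(X)-\psi_t(X)>W$, so all $f_t$ coincide near $X$. If $\|X\|\le R$, then $\|\nabla(\phi-\psi_t)(X)\|\le3MR$. It follows that $\nabla f$ is Lipschitz with constant
$$\mu+2M+(3MR)^2/W\le1500\beta^2,$$
which is at most $\kappa\mu$ for small $c$.

*Step 2: the optimal value.* We have $\varphi(0)=\omega/2$. Let $X^\sharp=\sum_ta_ta_t^T/d\succeq0$. Its trace is $T$, and on $\mathcal E_1$ we have $\|X^\sharp\|^2\le2T+T^2/d\le3T$. In particular, $\phi(X^\sharp)\le0$. Furthermore,
$$\langle u_t,X^\sharp\rangle=1-\frac1d+\sum_{j\ne t}\langle p_t,p_j\rangle-\beta\sum_j\langle q_t,p_j\rangle.$$
The random terms are centered and uncorrelated, and a similar formula holds for $v_t$. By (2.2), $\mathbb E\psi_T(X^\sharp)=O(\beta^2T^2/d^2)=\omega\,O(\varepsilon^2)$. So the event $\mathcal E_2:=\{\psi_T(X^\sharp)\le\omega/16\}$ fails with probability $O(\varepsilon^2)$. On $\mathcal E_1\cap\mathcal E_2$,
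$$\varphi^*\le\omega\big(\tfrac1{16}+\tfrac18+2\varepsilon\big)\le\omega/4.$$

*Step 3: a simulation.* Fix the random seed of the method, and regard its output as query $k+1$. At stage $t=1,\dots,T$, there is a pending query $h$ determined by the links before $t$. Compute $X_t=\arg\min(f_t+h)$. Call the stage *successful* if
$$\|X_t\|\ge R\qquad\text{or}\qquad\langle v_t,X_t\rangle\le\delta/2.$$
In that case, give the method $X_t$ and the germ of $f_t$ there, and obtain its next query. Otherwise keep $h$ pending. Stop after $k+1$ successes. The method may be extended arbitrarily to histories that no admissible loss produces.

For fixed $X$ with $\|X\|\le R$, the fourth-moment bound in (2.3) gives
$$\mathbb P\big(\max\{|\langle u_t,X\rangle|,|\langle v_t,X\rangle|\}\ge\delta/2\big)=O\big((\beta R/(d\delta))^4\big)=O(\varepsilon^4/T^2).\tag{4.7}$$

Condition on the links before $t$. Let $\Lambda(X,s)$ be $f_t+h$ with $\langle u_t,X\rangle$ replaced by $s$. It is nonincreasing in $s$, and its epigraph needs at most $N+2d^2+2T+3\le N'$ inequalities. Its minimum is attained with $X^0=\arg\min(f_{t-1}+h)$, which does not depend on link $t$. The second alternative in (3.5) makes the stage successful. The first does so outside an event bounded by (4.7). Hence the conditional probability of success is at least $\pi_0/3$ for small $c$.

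The waiting time for $k+1$ successes is therefore dominated by a random variable of mean $3(k+1)/\pi_0=T/10$. So the simulation finishes with probability at least $0.9$.

*Step 4: correctness of the simulation.* The point $X_t$ is independent of all later links. By (4.7) and a union bound, outside an event of probability $O(\varepsilon^4)$,
$$|\langle u_j,X_t\rangle|<\delta/2,\quad|\langle v_j,X_t\rangle|<\delta/2\qquad\text{whenever }j>t\text{ and }\|X_t\|<R.$$
Assume this, as well as $\mathcal E_1$, $\mathcal E_2$, and that the simulation finishes. For small $c$, these events hold together with probability at least $3/4$.

At a successful stage with $\|X_t\|<R$, every $\rho_j(X_t)$ with $j>t$ is less than $\delta$. Thus $f=f_t$ near $X_t$. Step 1 gives the same conclusion when $\|X_t\|\ge R$. By convexity, $X_t$ minimizes $f+h$, so the simulation is a run of the method on $f$.

At the last success, $X_t=\widehat X$. If $\|\widehat X\|\ge R$, then $\varphi(\widehat X)\ge\phi(\widehat X)-W/2\ge\omega$, because $\omega\eta\operatorname{tr}X+\lambda G(X)\ge0$. Otherwise Lemma 4.1 applies, since $2\beta\sum_{j\le t}q_j\succeq-\eta I$. In both cases (4.1) holds.

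Averaging over the seed and the finitely many chains yields one chain in $\mathcal E_1$ on which (4.2) holds with probability at least $3/4$. ∎

**Remark 4.6 (A polyhedral example).** This proof uses the second property in (2.1) only at $0$ and $X^\sharp$. Theorem 4.5 therefore also holds for the indicator function of the polyhedral cone generated by the matrices $aa^T$, $a\in\{\pm1\}^d$.

## 5. Sharpness and consequences

The matching upper bounds come from known methods. We include the short argument that places proximal path following [21] in our model.

**Proposition 5.1 (Upper bounds).** *Let $N\ge d^2$ and $0<\varepsilon\le1/2$. There is a deterministic method that, for every $f\in\mathcal F_\kappa$, achieves $\varphi(\widehat X)-\varphi^*\le\varepsilon(\varphi(0)-\varphi^*)$ in*
$$O\big(\min\{\sqrt\kappa\log(1/\varepsilon),\ \sqrt d\log(d\kappa/\varepsilon)\}\big)$$
*calls.*

*Proof.* The strongly convex version of FISTA has relative gap at most $2(1-\kappa^{-1/2})^k$ after $k$ gradients [4, Theorem 10.42]. This gives the first bound.

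For the second, query $\nabla f(0)$. Put $\ell(X,t)=\langle\nabla f(0),X\rangle+\frac12\|X\|^2+t$ and
$$\mathcal C:=\operatorname{epi}g\cap\{\ell\le0\},\qquad D:=-\min_{\mathcal C}\ell.$$
The set $\mathcal C$ contains $(\bar X,g(\bar X))$. If $D=0$, the origin is optimal, so assume $D>0$. Homogeneity of $g$ gives $\varphi(0)-\varphi^*\ge D/\kappa$, and $\|X\|^2\le8D$ on $\mathcal C$. Hence $\tilde f(X,t):=f(X)+t$ varies by at most $5\kappa D$ on $\mathcal C$.

Within its affine hull, the compact set $\mathcal C$ has a self-concordant barrier $F$ with parameter $\nu=O(d)$ [15]. We maintain
$$\|\tau\nabla\tilde f(y)+\nabla F(y)\|_y^*\le1/9\tag{5.1}$$
in the dual local norm. The Dikin ellipsoid lies in $\mathcal C$, so (5.1) holds at the analytic center with $\tau=1/(45\kappa D)$.

Multiplying $\tau$ by $1+1/(8\sqrt\nu)$ raises the left side of (5.1) to at most $1/4$. Let $y^+$ minimize
$$\tau\tilde f(\cdot)+\langle\nabla F(y),\cdot-y\rangle+\tfrac12\|\cdot-y\|_y^2.$$
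After eliminating $t$, this is one call with a convex quadratic model on a subspace. Monotonicity of $\nabla\tilde f$ gives $\varrho:=\|y^+-y\|_y\le1/4$. The new residual is $\nabla F(y^+)-\nabla F(y)-\nabla^2F(y)(y^+-y)$. By self-concordance, its dual local norm at $y^+$ is at most $\varrho^2/(1-\varrho)^2\le1/9$, which restores (5.1).

By [14, Theorem 4.2.7], (5.1) implies that $y$ minimizes the linear function $\langle\nabla\tilde f(y),\cdot\rangle$ over $\mathcal C$ to within $2\nu/\tau$. Convexity gives the same bound for $\tilde f$. It falls below $\varepsilon D/\kappa$ after $O(\sqrt\nu\log(\nu\kappa/\varepsilon))$ steps. ∎

**Corollary 5.2 (Size of the subproblems against their number).** *Consider deterministic methods on $\mathcal Q_\kappa$, or randomized methods on $\mathcal F_\kappa$ that succeed with probability at least $1/2$.*

**(i)** *Suppose that $N\ge d^2$, and that $r$, $\log N$ and $\log\kappa$ are bounded by a fixed power of $\log d$. Then the worst-case number of calls needed to halve the initial gap is $\min\{\sqrt d,\sqrt\kappa\}$, up to powers of $\log d$.*

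**(ii)** *Let $\kappa\ge d^2$ and $0<\gamma<1/2$. If a method halves the gap on every loss in the class within $d^{1/2-\gamma}$ calls, then $w=\Omega(d^{2\gamma})$. For $r=2$, this forces $Nd\ge\exp(\Omega(d^\gamma))$.*

*Proof.* Part (i) combines Theorems 4.3 and 4.5 with Proposition 5.1. For (ii), we may assume $w\le d$. Then $\sqrt\kappa/w\ge\sqrt{d/w}$, so the same theorems give $d^{1/2-\gamma}>c\sqrt{d/w}$. ∎

**Remark 5.3 (Comparison with local quadratic convergence).** All our instances are strongly convex, so their minimizers are tilt stable. Since $\lambda$ may be arbitrarily large, the normalized minimizer can be arbitrarily close to the starting point. For $r=2$, polynomial $N$ and large $d$, Theorem 4.4 with $\kappa$ of order $\log^4d$ gives worst-case relative error at least $2^{-k}/\sqrt\kappa$ for each $k\le c\sqrt d$. A deterministic extension of [16, 17] with such subproblems may still converge quadratically in the limit. It cannot guarantee that this phase begins within $o(\sqrt d)$ iterations.

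## 6. Conclusion

Of the three non-polyhedral regularizers proposed in [16], overlapping group sparsity and isotropic total variation reduce to one polyhedral subproblem of moderate size. In the oracle model studied here, the nuclear norm requires about $\sqrt d$ subproblems of polynomial size on ill-conditioned losses, even if they are solved exactly and contain second-order cone constraints.

Two questions remain open. First, our randomized bound uses a non-quadratic loss, and we have not proved it for quadratic losses. Second, for polynomial $N$ and large $\kappa$ our lower bound is $\sqrt{d/r}$ up to logarithmic factors. We have matched it only for polylogarithmic $r$.
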